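# Forecasting a Known Network from Incomplete Event Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernoulli autoregressive (BAR) processes describe networks in which each event changes the odds of other events one step later. Earlier work shows how to estimate such a network when only a fraction $p$ of its events is recorded. We ask how much of the record is needed to forecast the network once it is known. With complete data, one time step suffices. For every $0<p<1$ and every positive bound on the coupling strength, we show that the worst-case excess error of a forecast based on $n$ steps of an $M$-node network has exact order $\min(1,M/n)$, for all $n\le\exp(M^c)$. The lower bound holds for sparse, excitatory networks that forget their own state completely in three steps. We also show, under the learning parity with noise assumption, that near-optimal forecasting can be computationally infeasible. This happens on networks that become easy once the forecaster is told which entries were masked.

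## 1 Introduction

Records of crimes, diagnoses and neural spikes often omit many of the events that occurred. Mark, Raskutti and Willett [1] model such a record as a randomly thinned BAR process. They estimate sparse networks from records whose length is polylogarithmic in the number of nodes. They then use the estimate to forecast homicides in nine areas of Chicago, by propagating the conditional law of the hidden state.

Their guarantees concern the estimation step. This paper studies the forecasting step. The thinned process is not Markov, so old reports can carry information about the next event. One might expect this information to fade about as fast as the network mixes, particularly under the weak coupling assumed in [1]. We show that it can last for a time proportional to the size of the network.

### 1.1 Problem Formulation

Let $\sigma(x)=1/(1+e^{-x})$. We consider the stationary process on $\{0,1\}^M$ given by

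$$X_t\mid X_{t-1}\sim\mathrm{Bernoulli}\big(\sigma(\nu+AX_{t-1})\big),\qquad Z_t=W_t\odot X_t,\qquad W_{t,i}\overset{iid}{\sim}\mathrm{Bernoulli}(p).$$

The coordinates of $X_t$ are conditionally independent, and the mask $W$ is independent of $X$. We call $Z_{t,i}$ the *report* of node $i$, and say the node is *reported* if $Z_{t,i}=1$. The set $\mathbb B_{1,\infty}(r)$ consists of the matrices whose rows have $\ell_1$ norm at most $r$. The theory in [1] takes $r=1$.

The forecaster knows $A$, $\nu$ and $p$. For a node $i$, define

$$F_n=\mathbb P(X_{0,i}=1\mid Z_{-n},\dots,Z_{-1}),\qquad \mathcal E_n(i)=\mathbb E(F_\infty-F_n)^2 .$$

The *risk* of a forecast is its mean squared error. Thus $\mathcal E_n(i)$ is the risk of the best forecast from $n$ steps, minus the risk of the best forecast from the whole past. It is nonincreasing in $n$.

Throughout, $p\in(0,1)$ and $r>0$ are fixed. Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $p$ and $r$ unless called absolute.

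## 2 Related Work

Estimation with randomly missing entries has been studied for BAR processes [1], Ising models [2], linear autoregressions [3] and logistic regression [4]. Abeliuk et al. [5] study how sampling events reduces the predictability of a time series. Our benchmark already includes that loss, since both forecasts see thinned data.

Rebeschini and van Handel obtain dimension-free filtering bounds for weak local interactions [6]. They also show that the filter of an i.i.d. spin field can fail to forget when one observes noisy products of spins [7]. That example rests on a global symmetry of the observations. Thinning observes each node separately and has no such symmetry.

Approximate inference in general Bayesian networks is hard in the worst case [8]. Noisy parities have been used to show that hidden Markov models are hard to learn [9]. Our hardness result concerns typical data from a known, weakly coupled network.

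Our construction borrows from quantum error correction, although it is entirely classical. It uses the codes of Tillich and Zémor [10], arranged in layers as in [11, 12]. Lemma B.3 adapts the cluster argument of [13, 14], and Lemma B.4 adapts the cleaning argument of [15]. The additive sharing in Section 3.3 is standard in private circuits [16].

### 2.1 Prediction with a Short Window

The closest result is due to Sharan, Kakade, Liang and Valiant [17]. For a hidden Markov model with $S$ states, a window of length $n$ loses $O(\log S/n)$ in relative entropy, and this order cannot be improved in general. Their upper bound applies here with $S=2^M$.

Their lower bound uses a hidden chain that never mixes. A weakly coupled BAR process mixes rapidly, has logistic transitions, and has every coordinate observed directly. We show that these restrictions together do not improve the rate.

### 2.2 Contributions

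- We determine the worst-case value of $\mathcal E_n$ up to constants, for every $p$ and $r$.
- We show that not knowing $W$, the feature that distinguishes the setting of [1], can make forecasting computationally hard.
- We observe that neither difficulty arises when the columns of $A$ also have small $\ell_1$ norm.

## 3 Proposed Construction

We describe a network by a diagram in which each node has a time and each edge advances time by one. The network runs a shifted copy of the diagram at every step. All weights are nonnegative. Sums of bits are taken over $\mathbb F_2$, and numerical parameters are fixed in Section C.1.

### 3.1 Sources, Meters and Taps

A *source* is a parentless node with bias $\log\frac1{1-p}$. It fires with probability $1/(2-p)$ and is reported with probability

$$\eta=\frac p{2-p}.$$

Given that it is not reported, it is exactly a fair coin. A *bit* is the parity of its own group of simultaneous sources. A *check* is a sum of bits from one time or from two consecutive times.

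A *meter* is a small subnetwork whose reports reveal a check and almost nothing else (Lemma B.1). A check across two times requires relay nodes, whose own reports could disclose the earlier input. We use relays that almost always fire. Their children can count the rare silences accurately, while in the record those silences are lost among the missed events.

A *tap* on a parentless node $B$ is a path $B\to B'\to y$ with weights $r$, where $B'$ and $y$ have zero bias. The node $y$ will be the target of the forecast.

### 3.2 Tracks

Fix sparse binary matrices $H$ and $G$ with $HG=0$, as in Lemma B.2. Here $H$ has $b$ columns, and $k=\dim(\ker H/\operatorname{im}G)$ is proportional to $b$. Choose a linear map $\Lambda:\mathbb F_2^b\to\mathbb F_2^k$ with $\Lambda G=0$ and $\Lambda(\ker H)=\mathbb F_2^k$.

A *track* starting at time $t$ has bit vectors $u_0,\dots,u_\ell$ and $v_1,\dots,v_\ell$, with index $i$ placed at time $t+i$. Each bit uses $m_0$ sources. Put

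$$\alpha_i=Hu_i,\qquad \beta_i=u_i+u_{i-1}+Gv_i .$$

We attach one meter, with constant error parameter $\epsilon_0$, to each coordinate of $\alpha_1,\dots,\alpha_{\ell-1}$ and $\beta_1,\dots,\beta_\ell$. A track has $O(b\ell)$ nodes and edges. Its purpose is to reveal $\Lambda u_0+\Lambda u_\ell$ while concealing each summand.

### 3.3 Stations

The *station* at time $t$ joins the track ending at $t$ to the track starting at $t$. Its input is $x=(u,u',\zeta,B)$. Here $u$ is the last layer of the incoming track and $u'$ is the first layer of the outgoing track. The *shutter* $\zeta$ consists of $m$ single sources, and $B$ is a single tapped source.

Let $\Pi$ be the cyclic shift on $\mathbb F_2^k$. The station measures

$$Sx=\Big(Hu,\ \ Hu',\ \ \Lambda u'+\Pi\Lambda u,\ \ (\Lambda u)_1+\textstyle\sum_i\zeta_i+B\Big).\tag{3.1}$$

It does so through $d$ fresh bit vectors $x^1,\dots,x^d$ at time $t$, called *shares*, whose bits use $m_1$ sources each. The checks of the station are the coordinates of

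$$x+x^1+\dots+x^d,\qquad Sx^1,\ \dots,\ Sx^d .\tag{3.2}$$

These determine $Sx$. Each check is read by $2d+1$ meters with error parameter $\epsilon_1$.

Following successive tracks, a given coordinate of $\Lambda u$ reaches the first position once every $k\ell\asymp M$ steps. It is then linked to $B$ only if the whole shutter is reported. A long record contains an earlier such occasion from which the coordinate can be learned. A short record usually does not.

## 4 Forecasting Rates

There are two questions to settle.

- How long a window does a near-optimal forecast need?
- When the window is long enough, can the forecast be computed?

### 4.1 Statistical Error

**Theorem 4.1 (Accuracy of a window of length $n$).**

(a) For every network, every node $i$ and every $n\ge0$,
$$\mathcal E_n(i)\le\min\Big\{1,\ \frac{2M\log 2}{p(n+1)}\Big\}.$$

(b) There are $c,C>0$ such that, whenever $M\ge C$ and $1\le n\le\exp(M^c)$, some $M$-node network has a node $y$ with
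$$\mathcal E_n(y)\ge c\min\{1,M/n\}.$$
This network satisfies $A\in\mathbb B_{1,\infty}(r)$, $A\ge0$, $A^3=0$ and $\|\nu\|_\infty\le C$. It has at most $CM$ edges, and all in-degrees and out-degrees are at most $\log^C(Mn)$.

Part (a) is the argument of [17], and the new content is part (b). Together they show that the window needed for excess risk $\varepsilon$ has worst-case order $M/\varepsilon$, for $\varepsilon$ between $\exp(-M^{c/2})$ and a small constant.

Since $A\ge0$ and $A^3=0$, the graph has no directed path with three edges. Hence $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+3}$ are independent. All the long memory comes from conditioning on the reports.

**Remark 1.** The bound can be made to hold at half of the nodes, by adding $M$ copies of $y$ as children of $B'$. The proof is unchanged, and only the out-degree of $B'$ grows.

### 4.2 Computational Error

We use the decisional syndrome decoding assumption. This is learning parity with noise with linearly many samples (see [18]).

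**Assumption 1.** Fix $0<\tau<1/2$ and $0<\lambda<1$. Let $H$ be a uniform $\lfloor\lambda N\rfloor\times N$ binary matrix, and let $e\sim\mathrm{Bernoulli}(\tau)^N$. No probabilistic polynomial-time algorithm distinguishes $(H,He)$ from $(H,\text{uniform})$ with non-negligible advantage.

**Theorem 4.2 (Cost of an unknown mask).** There are constants $\mathcal R_0>\mathcal R_1$ and an efficiently samplable sequence of random networks, each with a target node $y$, for which the following hold. The networks have $\nu=0$, $A\in\mathbb B_{1,\infty}(r)$, $A\ge0$ and $A^3=0$. Risks are averaged over the network and the data.

(a) $F_2=F_\infty$, and its risk is $\mathcal R_1+o(1)$.

(b) A polynomial-time forecaster given the past of both $Z$ and $W$ has risk $\mathcal R_1+o(1)$.

(c) Under Assumption 1, every polynomial-time forecaster given the network and the past of $Z$ has risk at least $\mathcal R_0-o(1)$.

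The risk $\mathcal R_0$ is attained by a rule that reads only two entries of $Z$. On these networks, a particle filter with polynomially many particles is asymptotically no better than that rule.

Both theorems require nodes with substantial total outgoing influence. The next statement is a routine application of Dobrushin's method [19], in the spirit of [6].

**Proposition 4.3.** Suppose that the rows of $A$ have $\ell_1$ norm at most $r$, the columns have $\ell_1$ norm at most $r'$, and
$$\kappa:=\tfrac14\big(r+r'+rr'/4\big)<1.$$
Then $|F_\infty-F_n|\le\kappa^{n+1}$ for every $\nu$ and $p$. For fixed $\kappa$, Gibbs sampling approximates $F_\infty$ to root mean square error $\varepsilon$ in time polynomial in $M$ and $1/\varepsilon$.

For example, $r=r'=1$ gives $\kappa=9/16$.

## 5 Conclusion

A bound on the row sums of $A$ supports estimation from incomplete event data, but it gives no comparable guarantee for forecasting. At any fixed rate of missed events, the necessary window can be linear in the number of nodes, and the best forecast can be infeasible to compute.

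Our networks are engineered and the constants are not optimized, so the results say nothing about typical fitted networks. Theorem 4.1(b) also uses biases that depend on $p$. We do not know whether it holds with $\nu=0$ for every $p$.

---

# Supplementary Material

Section A fixes terminology. Section B states the lemmas behind Theorem 4.1, and Section C proves the theorem and the lemmas. Section D proves Theorem 4.2 and Proposition 4.3.

## A Notation and Preliminary Remarks

The *record* of a meter is the list of reports of its nodes. A *flip* changes the values of a set of bits. We use the standard fact that a graph of maximum degree $\Delta$ has at most $(e\Delta)^s$ connected sets of size $s$ containing a given vertex.

**Remark 2 (The tap).** Write $B$, $B'$ and $y$ for the values of the tap nodes at times $-2$, $-1$ and $0$. Let $O$ be the pair of reports of $B$ and $B'$, and put

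$$g(B,O)=\mathbb E[y\mid B,O],\qquad \mathcal R_0=\mathbb E\operatorname{Var}(y\mid O),\qquad \mathcal R_1=\mathbb E\operatorname{Var}(y\mid B,O).$$

The function $g$ depends on $O$ only through the report of $B'$. On $\{O=(0,0)\}$ we have $\mathbb P(B'=1\mid B,O)=\sigma(rB+\log(1-p))$, so $g(1,O)>g(0,O)$. Hence $\mathcal R_0>\mathcal R_1$ whenever an unreported $B$ can take both values.

If a guess $\hat B$ is wrong with probability at most $\delta$, then the forecast $g(\hat B,O)$ has risk at most $\mathcal R_1+\delta$.

## B Statistical Results

**Lemma B.1 (Meters).** Let $0<\epsilon<1/2$, and let $x\in\{0,1\}^q$ be the values of $q$ input nodes at times $t-1$ and $t$. One can add nodes at times $t$ and $t+1$, with nonnegative weights and row sums at most $r$, whose record has a conditional law $Q_x$ with these properties.

(i) A function of the record, called the *reading*, equals the parity of $x$ with probability at least $1-\epsilon$, for every $x$.

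(ii) There are probability laws $\bar Q_0$, $\bar Q_1$ and $Q'_x$ such that
$$Q_x=(1-\epsilon)\bar Q_{\mathrm{parity}(x)}+\epsilon Q'_x .$$

If all inputs are at time $t$, the new nodes have zero bias and the meter can be constructed in time polynomial in $q/\epsilon$.

By (ii), we may give each meter an independent flag, raised with probability $\epsilon$, and draw its record from $Q'_x$ or $\bar Q_{\mathrm{parity}(x)}$ accordingly. A meter with a raised flag *leaks*. A bit is *exposed* if all its sources are reported, or if some meter reading it leaks.

**Lemma B.2 (Tillich–Zémor [10]).** There is an absolute constant $w\ge2$ such that, for every $d\ge1$, there are $b\le wd^2$ and binary matrices $H,G$ with the following properties.

- $H$ and $G^\top$ have $b$ columns and at most $b$ rows. All their rows and columns have weight at most $w$.
- $HG=0$ and $k=\dim(\ker H/\operatorname{im}G)\ge b/w$.
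- Every vector in $\ker H$ of weight less than $d$ lies in $\operatorname{im}G$.
- Every vector in $\ker G^\top$ of weight less than $d$ lies in $\operatorname{im}H^\top$.

This is the hypergraph product of [10], applied to Gallager's sparse codes of positive rate and linear distance [20].

In the next two lemmas, $\epsilon_0$ is a sufficiently small absolute constant. We assume $\eta^{m_0}\le\epsilon_0$ and $(2d+1)\epsilon_1\le\epsilon_0$.

**Lemma B.3 (Decoding a track).** From $\alpha_0$, $\alpha_\ell$ and the readings of a track, one can compute $\Lambda u_0+\Lambda u_\ell$ with error probability at most $4b\ell2^{-d}$. The bound holds conditionally on all source values and source reports.

**Lemma B.4 (Flipping a track).** With probability at least $1-4b\ell2^{-d}$, the following holds for every $\phi\in\mathbb F_2^k$. Some flip of unexposed bits of the track preserves all the $\alpha_i$ and $\beta_i$, including $\alpha_0$ and $\alpha_\ell$, and adds $\phi$ to both $\Lambda u_0$ and $\Lambda u_\ell$.

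## C Proofs of Statistical Results

### C.1 Proof of Theorem 4.1

**Part 1: The upper bound.** Stationarity, the chain rule and the Markov property give

$$\sum_{j=0}^n I(Z_0;Z_{<-j}\mid Z_{-j},\dots,Z_{-1})=I(Z_0,\dots,Z_n;Z_{<0})\le I(X_0;Z_{<0})\le M\log2 .$$

Keeping only the coordinate $Z_{0,i}$, the $j$th term is at least the expected relative entropy between $\mathrm{Bernoulli}(pF_\infty)$ and $\mathrm{Bernoulli}(pF_j)$. On $(0,p]$, binary relative entropy has second derivative at least $1/p$ in its first argument. The $j$th term is therefore at least $p\,\mathcal E_j(i)/2\ge p\,\mathcal E_n(i)/2$. This proves (a).

**Part 2: Choice of parameters.** For (b), monotonicity lets us assume $n\ge2$. Compute $\mathcal R_0$ and $\mathcal R_1$ as in Remark 2, for a fair, unreported $B$. Set

$$\delta=(\mathcal R_0-\mathcal R_1)/10,\qquad d=\lceil3\log_2(Mn)\rceil .$$

Take the code of Lemma B.2, and fix a constant $m_0$ with $\eta^{m_0}\le\epsilon_0$. Track meters have at most $m_0(w+2)$ inputs, so they come in boundedly many types. Thus a track has at most $C_0b\ell$ nodes and edges, for a constant $C_0$. Put $\ell=\lfloor M/(2C_0b)\rfloor$ and $n_0=\lceil n/(k\ell)\rceil$.

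Let $m$ be the least integer for which $\theta:=\eta^m\le\delta/n_0$. Then $\theta>\eta\delta/n_0$ and $m=O(d)$. Let $m_1$ be the least integer with $(2b+m+1)\eta^{m_1}\le1/4$. Finally set

$$\epsilon'=\min\Big\{\epsilon_0,\ \delta,\ \frac\eta m,\ \frac1{16b}\Big\},\qquad \epsilon_1=\frac{\epsilon'}{2d+1}.$$

For each station check, some meter leaks with probability at most $\epsilon'$. The majority of its readings is wrong with probability at most $2^{2d+1}\epsilon_1^{d+1}\le2^{-d}$.

All inputs to a station are simultaneous, so it has $d^{O(1)}$ nodes and edges. If $c$ is small and $M$ is large, this number is at most $M/2$, and also $\ell\ge2$ and $k\ell\asymp M$. Add isolated nodes to reach exactly $M$. The structural claims in (b) now follow from the construction.

Let *station $j$* be the station at time $-2-j\ell$. Let *track $j$* run from station $j+1$ to station $j$. From now on, $B$ denotes the tapped source of station $0$.

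Let $\Omega$ be the event that the whole shutter of station $0$ is reported and $B$ is not. Then

$$\mathbb P(\Omega)=\theta(1-\eta)\gtrsim\min\{1,M/n\}.$$

Since $\Omega$ is determined by past reports, orthogonality gives

$$\mathcal E_n(y)\ge\mathbb P(\Omega)\Big(\mathbb E[(y-F_n)^2\mid\Omega]-\mathbb E[(y-F_\infty)^2\mid\Omega]\Big).\tag{C.1}$$

We condition on $\Omega$ for the rest of the proof. This does not affect the other sources or the flags.

We will take union bounds over $O(nM)$ tracks and stations, each failing with probability $O(M2^{-d})$. For large $M$, each such union has probability at most $\delta$.

**Part 3: The whole past determines $B$.** Let $n_1=\lceil\log(1/\delta)/(\eta\theta)\rceil=O(n)$. Decode stations $0,\dots,n_1k$ by majority, and decode the tracks between them by Lemma B.3. The stations supply the values $\alpha_0,\alpha_\ell$ that the lemma needs. All these records are complete by time $-1$. With probability at least $1-\delta$, every decoding is correct.

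Write $\lambda_j=\Lambda u$ and $\lambda'_j=\Lambda u'$ at station $j$. Track $j$ gives $\lambda_j+\lambda'_{j+1}$, and station $j+1$ gives $\lambda'_{j+1}+\Pi\lambda_{j+1}$. We therefore know $\lambda_0+\Pi^j\lambda_j$. When $k$ divides $j$, this is $\lambda_0+\lambda_j$.

With probability $1-(1-\eta\theta)^{n_1}\ge1-\delta$, some station $j\in\{k,2k,\dots,n_1k\}$ has its whole shutter and its tapped source reported. The last entry of (3.1) then gives $(\lambda_j)_1$, and hence $(\lambda_0)_1$. The same entry at station $0$ gives $B$. By Remark 2 and the optimality of $F_\infty$,

$$\mathbb E[(y-F_\infty)^2\mid\Omega]\le\mathcal R_1+2\delta.\tag{C.2}$$

**Part 4: The window conceals $B$.** Call a share $x^h$ *spoiled* if one of its bits has all its sources reported, or if a meter for $Sx^h$ leaks. The matrix $S$ has at most $4b$ rows, so this has probability at most $1/4+4b\epsilon'\le1/2$. These events are independent across shares. Hence all shares of a station are spoiled with probability at most $2^{-d}$.

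Let $\Xi$ be the collection of all source reports and flags. Consider three conditions on $\Xi$.

1. Every track $j$ with $-1\le j<n_0k$ satisfies Lemma B.4, and every station $j$ with $0\le j<n_0k$ has an unspoiled share.
2. The source $B$ is unexposed.
3. Every station $j$ with $0<j<n_0k$ and $k\mid j$ has an unexposed shutter source.

The first two each fail with probability at most $\delta$. The third fails with probability at most $n_0(\eta+\epsilon')^m\le en_0\theta\le3\delta$. Suppose that all three hold. We construct a flip that depends only on $\Xi$.

Let $e_1$ be the first coordinate vector, and put $\phi_j=\Pi^{-j}e_1$. For $-1\le j<n_0k$, flip track $j$ as in Lemma B.4, with $\phi=\phi_j$.

At each station $0\le j<n_0k$, the first three entries of (3.1) are preserved, because $\phi_{j-1}=\Pi\phi_j$. The last entry changes exactly when $k\mid j$. Restore it by flipping $B$ if $j=0$, and an unexposed shutter source otherwise.

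The input of each of these stations has now changed by a vector $f\in\ker S$ supported on unexposed bits. Add the same $f$ to an unspoiled share. This preserves all checks in (3.2).

No leaking meter reads a flipped share bit. The meters for $Sx^h$ do not leak because the share is unspoiled. The only other meters reading its $i$th bit also read $x_i$, which is unexposed when $f_i=1$.

Implement each bit flip by flipping one unreported source of that bit. The only checks that can change belong to stations $-1$ and $n_0k$. The meters of station $-1$ lie at times at least $\ell-2\ge0$. Those of station $n_0k$ lie at times at most $-1-n_0k\ell<-n$. Consequently, every meter with a node in the window either has no flipped input, or does not leak and keeps its parity. The conditional law of its record is unchanged.

Let $\mathcal G$ be generated by $\Xi$, the full records of the meters with a node in the window, and the reports of all other copies of the tap. Given $\Xi$, the unreported sources are independent fair coins. Our flip preserves their law and the conditional law of $\mathcal G$, and it changes $B$. Thus, under conditions 1–3, $B$ is fair given $\mathcal G$.

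Given $B$, the rest of its tap is independent of $\mathcal G$. So, under conditions 1–3, every forecast based on $(\mathcal G,O)$ has conditional risk at least $\mathcal R_0$. Since $F_n$ is such a forecast,

$$\mathbb E[(y-F_n)^2\mid\Omega]\ge\mathcal R_0-5\delta.\tag{C.3}$$

Combining (C.1)–(C.3) gives $\mathcal E_n(y)\ge3\delta\,\mathbb P(\Omega)\gtrsim\min\{1,M/n\}$. ∎

### C.2 Proof of Lemma B.1

Sums in this proof are ordinary sums. Let $a$ and $a'$ count the ones among the inputs at times $t-1$ and $t$. Put

$$\delta=\frac{\epsilon}{6(q+1)^2},\qquad L=\Big\lceil\frac4{\sqrt{p\delta}}\Big\rceil .$$

The meter has three groups of nodes.

**Pads.** Take $J$ parentless nodes with zero bias at time $t$, and let $U$ count those that fire. Given their reports, $U$ is a constant plus a $\mathrm{Binomial}(J',\frac{1-p}{2-p})$ variable. Here $J'\sim\mathrm{Binomial}(J,1-p/2)$ counts the unreported pads.

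The total variation distance between a binomial law and its unit shift is its largest atom, which is $O((J'+1)^{-1/2})$. Also $\mathbb E(J'+1)^{-1}\le2/J$. Hence we can choose $J=O(q^2/\delta^2)$ so that shifting $U$ by any integer of size at most $q$ moves the joint law of $U$ and the pad reports by at most $\delta$ in total variation.

**Relays.** If there are no inputs at time $t-1$, omit this group and put $\hat a=0$. Otherwise let $h=\delta\sqrt{1-p}/(2q)$, and choose $\nu_0\ge0$ with $\sigma'(\nu_0)<(h\delta/L)^2$. Take $K$ nodes at time $t$, each firing with probability

$$\mu_a=\sigma\Big(\nu_0+\frac{ha}{\sigma'(\nu_0)\sqrt K}\Big).$$

If $R$ of them fire, set $\hat a=(R-K\mu_0)/(h\sqrt K)$. As $K\to\infty$,

$$\sqrt K(\mu_a-\mu_0)\to ha,\qquad \mathbb E(\hat a-a)^2\to\sigma'(\nu_0)/h^2 .$$

The relay reports are i.i.d. $\mathrm{Bernoulli}(p\mu_a)$, and $\mu_a\ge1/2$. Bound the relative entropy of each report by its $\chi^2$ divergence. The relative entropy between the laws of all relay reports under $a$ and $\tilde a$ is then at most $2K(\mu_a-\mu_{\tilde a})^2/(1-p)$. By Pinsker's inequality, the total variation distance has limit superior at most $hq/\sqrt{1-p}=\delta/2$.

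Fix $K$ so large that these distances are at most $\delta$, that $\mathbb E(\hat a-a)^2\le(\delta/L)^2$ for every $a$, and that the relay row sums are at most $r$.

**Sensors.** Let $V=\hat a+a'+2U$. This is a bounded affine function of nodes at time $t$, with nonnegative coefficients. Take $N$ nodes at time $t+1$, each firing with probability $\sigma(LV/\sqrt N)$. If $Y$ of them are reported, set

$$\hat V=\frac{4(Y-Np/2)}{pL\sqrt N}.$$

Given $V$, the variance of $\hat V$ is at most $16/(pL^2)\le\delta$. Since $|\sigma(z)-\frac12-\frac z4|\le|z|^3/48$, its bias is at most $L^2|V|^3/(12N)$.

Fix a perfect square $N$ so large that the squared bias is at most $\delta$ and the sensor row sums are at most $r$. Without relays we have $|V|\le q+2J$, so $N$ is polynomial in $q/\epsilon$ and all node biases vanish.

**Property (i).** The estimates above give $\mathbb E(\hat V-a-a'-2U)^2\le6\delta$. Rounding $\hat V$ therefore recovers $a+a'+2U$ except with probability $24\delta\le\epsilon$. The reading is the parity of the rounded value.

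**Property (ii).** The relative entropy between $\mathrm{Bernoulli}(\sigma(z))$ and $\mathrm{Bernoulli}(\sigma(z'))$ is at most $(z-z')^2/8$. So the laws of the sensor reports at two values $v,v'$ of $V$ are within $L|v-v'|/4$ in total variation. Replacing $\hat a$ by $a$ in the sensors thus moves $Q_x$ by at most $\delta$.

After this replacement, the relay reports are independent of the rest of the record. For two inputs of equal parity, the laws of the relay reports differ by at most $\delta$. The laws of the remaining reports differ only through an integer shift of $U$, which costs at most $\delta$. Hence the original laws are within $4\delta$.

There are at most $(q+1)^2$ distinct laws $Q_x$, because $Q_x$ depends only on $(a,a')$. Their pointwise minimum over a parity class has mass at least $1-4\delta(q+1)^2\ge1-\epsilon$. Normalizing these two minima gives $\bar Q_0$ and $\bar Q_1$. ∎

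### C.3 Proof of Lemma B.3

The true check values satisfy

$$H\beta_i=\alpha_i+\alpha_{i-1}\quad(1\le i\le\ell),\tag{C.4}$$

and $\Lambda\sum_i\beta_i=\Lambda u_0+\Lambda u_\ell$. Among the solutions of (C.4) with the given $\alpha_0$ and $\alpha_\ell$, choose $(\hat\alpha,\hat\beta)$ nearest to the readings in Hamming distance. Output $\Lambda\sum_i\hat\beta_i$.

Join two metered checks if they occur in a common scalar equation of (C.4). This graph has at most $2b\ell$ vertices and degree at most $\Delta=(w+2)^2$.

The difference between $(\hat\alpha,\hat\beta)$ and the truth solves (C.4) with zero end values. So does its restriction to each connected component of its support. Summing (C.4) over $i$ shows that the $\beta$-parts of one component add up to a vector in $\ker H$. If the component has fewer than $d$ elements, that vector lies in $\operatorname{im}G$ and is annihilated by $\Lambda$.

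A wrong output therefore requires a component of size $s\ge d$. At least half of its readings are wrong, since otherwise restoring the truth on it would give a nearer solution. Given the sources, the readings are independent and each is wrong with probability at most $\epsilon_0$. The failure probability is at most

$$2b\ell\sum_{s\ge d}\big(2e\Delta\sqrt{\epsilon_0}\big)^s\le4b\ell\,2^{-d}$$

for small $\epsilon_0$. ∎

### C.4 Proof of Lemma B.4

For $0\le i\le\ell$ and a column index $a$ of $G$, define a *local move* as follows. Add column $a$ of $G$ to $u_i$, and flip the $a$th bits of $v_i$ and $v_{i+1}$, where these exist. A local move preserves all the $\alpha_j$, $\beta_j$ and $\Lambda u_j$.

Join two bits if some local move flips both. This graph has at most $4b\ell$ vertices and degree at most $\Delta=(w+2)^2$.

A bit can be exposed by the reports of its own sources, by a track meter, or by the group of meters on its station check. These causes are independent, and each has probability at most $\epsilon_0$. Each bit has at most $w+4$ possible causes, and each cause exposes at most $w+2$ bits of the track.

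So any $d$ given bits are all exposed with probability at most $\big((w+4)\epsilon_0^{1/(w+2)}\big)^d$. For small $\epsilon_0$, a union bound over connected sets shows that, except with probability $4b\ell2^{-d}$, every component of the exposed set $E$ has fewer than $d$ bits. Assume this holds.

Choose $f\in\ker H$ with $\Lambda f=\phi$, and let $\bar f$ be the flip that adds $f$ to every $u_i$. This flip has the required effect on the checks and on $\Lambda u_0,\Lambda u_\ell$. It remains to cancel its restriction to $E$ by local moves.

If that is impossible, linear duality gives a vector $\xi$, supported on $E$ and orthogonal to all local moves, with $\langle\xi,\bar f\rangle=1$. A local move meets at most one component of $E$. We may therefore take $\xi$ to be supported on one component, so that its weight is less than $d$.

Let $\bar\xi\in\mathbb F_2^b$ be the sum of the $u_i$-parts of $\xi$. For fixed $a$, the sum of the local moves over all $i$ adds column $a$ of $G$ to every $u_i$ and leaves every $v_i$ unchanged. Hence $G^\top\bar\xi=0$.

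The weight of $\bar\xi$ is less than $d$, so $\bar\xi\in\operatorname{im}H^\top$. But then $\langle\xi,\bar f\rangle=\langle\bar\xi,f\rangle=0$, a contradiction. ∎

## D Proofs of Computational Results

### D.1 Proof of Theorem 4.2

**The networks.** Put $\tau=(1-p)/(2-p)<1/2$ and $h_*=(1-p/2)h_2(\tau)$, where $h_2$ is binary entropy in bits. Since $h_*<1-p/2$, we can choose positive rationals $\mu<1-p/2$ and $\lambda<1$ with $\lambda\mu>h_*$. Let $N'=\lfloor\mu N\rfloor$ and $D=\lfloor\lambda N'\rfloor$.

Take $N$ parentless nodes with zero bias, and put a tap on the first. Draw a uniform $D\times N$ binary matrix $H$. For each row, attach a meter with $\epsilon=N^{-2}$ to the simultaneous values of the nodes in its support. The network has polynomial size and the stated properties.

Let $x$ and $z$ be the values and reports of the $N$ nodes at time $-2$, so that $B=x_1$. Define $\mathcal R_0>\mathcal R_1$ by Remark 2. The readings at time $-1$ equal $Hx$ with probability $1-o(1)$.

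**Part (a).** Copies of the diagram at different times are independent, so $F_2=F_\infty$. Given $(B,O)$, the target is independent of all other past reports. Its risk is therefore at least $\mathcal R_1$.

Given $z$, the unreported coordinates of $x$ are i.i.d. $\mathrm{Bernoulli}(\tau)$. With probability $1-o(1)$, the vector $x$ lies in a set of $2^{(h_*+o(1))N}$ typical candidates determined by $z$. Each false candidate has the same image under $H$ as $x$ with probability $2^{-D}$. Since $\lambda\mu>h_*$, the reports determine $x$ with probability $1-o(1)$. Now apply Remark 2.

**Part (b).** Given the mask, only $(1-p+o(1))N$ coordinates of $x$ are unknown, with probability $1-o(1)$. Since $h_2(\tau)\ge2\tau$, we have $1-p\le h_*<\lambda\mu$. The corresponding columns of $H$ are therefore linearly independent with probability $1-o(1)$. Gaussian elimination recovers $x$, and Remark 2 applies again.

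**Part (c).** Consider a polynomial-time forecaster, with its output clipped to $[0,1]$. Given a challenge $(H',s)$, where $H'$ has size $D\times N'$, proceed as follows.

1. Sample $z$. Let $I$ consist of the first $N'$ unreported indices other than $1$. These exist with probability $1-o(1)$. If they do not, output $0$.
2. Sample $x_{I^c}$ given $z$. Then sample the rest of the tap, including $y$ and the report of $B'$.
3. Place $H'$ in the columns of $H$ indexed by $I$, and fill the other columns uniformly. Put $s^*=s+H_{I^c}x_{I^c}$.
4. For each row, simulate its meter on a fixed input whose parity is the corresponding entry of $s^*$. A zero row has exponentially small probability, and in that case we output $0$.
5. Simulate the other time-shifted copies directly. Run the forecaster to obtain $\hat y$, and output $1$ with probability $(y-\hat y)^2$.

All sampling can be done to negligible error in polynomial time.

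Suppose $s=H'e$ with $e\sim\mathrm{Bernoulli}(\tau)^{N'}$. Setting $x_I=e$ gives the correct joint law of $(H,x,z)$, with $s^*=Hx$. By Lemma B.1(ii), step 4 changes the law of the data by at most $D\epsilon=o(1)$. The acceptance probability is thus the forecaster's risk, up to $o(1)$.

Suppose instead that $s$ is uniform. Then $s^*$ is uniform and independent of $H$, $z$ and the tap. The forecaster's input is independent of $y$ given $O$, so the acceptance probability is at least $\mathcal R_0-o(1)$.

By Assumption 1, the two acceptance probabilities differ by $o(1)$. ∎

### D.2 Proof of Proposition 4.3

Condition on $X_{-n-1}$ and on $Z_{-n},\dots,Z_{-1}$. The reported entries are fixed. Consider the joint law of the remaining entries of $X_{-n},\dots,X_0$.

Changing one other entry changes the conditional log-odds of $X_{t,i}$ by at most

- $|A_{ij}|$, for the entry $X_{t-1,j}$;
- $|A_{ji}|$, for the entry $X_{t+1,j}$;
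- $\frac14\sum_l|A_{li}A_{lj}|$, for the entry $X_{t,j}$.

The last bound holds because $\log(1+e^x)$ has second derivative at most $1/4$. No other entry matters. Since $\sigma'\le1/4$, the influences on each conditional probability sum to at most $\kappa$.

Take two values of $X_{-n-1}$. Couple the corresponding random-scan Gibbs samplers by updating the same entry with a maximal coupling. A stationary law of the coupled chain couples the two conditional laws.

Under this coupling, the disagreement probability at a free entry is at most $\kappa$ times the largest disagreement probability within one time step of it. Iterating $n+1$ times bounds the disagreement probability at time $0$ by $\kappa^{n+1}$. Both $F_n$ and $F_\infty$ are averages over $X_{-n-1}$ of the conditional probabilities just compared. This proves the first claim.

For the second claim, fix $X_{-n-1}$ arbitrarily, and take $n=O(\log(1/\varepsilon))$ so that $\kappa^{n+1}\le\varepsilon/3$. Couple two samplers with this same boundary value. Each update contracts the largest disagreement probability by a factor of at most $1-(1-\kappa)/(M(n+1))$. Thus $O(Mn\log(1/\varepsilon))$ updates bring each marginal within $\varepsilon/3$ of equilibrium. Averaging $O(\varepsilon^{-2})$ independent runs completes the proof. ∎
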